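\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newcommand{\bb}{\bm{\beta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bhg}{\hat{\bm{\beta}}_{\gamma}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\gam}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\p}{\partial}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\var}{\operatorname{var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
\textbf{\Large A short proof of asymptotic normality\\[1mm]
in robust relative error estimation}
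\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hirose and Masuda robustified relative error estimation by means of the $\gam$-likelihood.
Their main theorem asserts that the estimator is asymptotically normal, even for serially
dependent predictors, and that its asymptotic covariance matrix has a consistent plug-in
estimator. We give a short proof under the same assumptions. After a change of measure, the
limiting loss is the logarithm of the ratio of two power means of the likelihood ratio. This
one identity yields the unique minimizer, the Hessian matrix, and its positive definiteness.
All the stochastic limits follow from the assumed stability of the predictors and a single
application of the central limit theorem for bounded martingale differences. The proof also
shows that the original covariance formula omits a centering term and is incorrect unless the
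limiting distribution of the predictors is a point mass. The theorem is proved with the
corrected formula.
\end{abstract}
\noindent{\bf Key Words}: asymptotic normality; escort distribution; $\gam$-divergence;
relative error estimation

\section{Introduction}

When responses are positive, a prediction is often judged by its relative error. Criteria such
as the least product relative error (LPRE) of Chen et al.\ \cite{Chen} serve this purpose, but
they react strongly to responses that are very large or nearly zero. Hirose and Masuda
\cite{HM} therefore proposed to minimize the $\gam$-cross entropy of Fujisawa and Eguchi
\cite{FE}, in the regression form of Kawashima and Fujisawa \cite{KF}. Their Theorem 4.1
describes the limit distribution of the resulting estimator.

Several related limit theorems are available. For i.i.d.\ data we refer to Jones et al.\
\cite{Jones}, to \cite{FE}, and to the recent general treatment of Roy et al.\ \cite{Roy}.
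Ghosh and Basu \cite{GB} and Mart\'in \cite{Martin} studied the density power divergence under
fixed designs, and Eguchi and Masuda \cite{EM} studied robustified quasi-likelihoods for
volatility. These results concern other criteria or other sampling schemes. To our knowledge,
the only earlier argument for the present setting is \cite[Appendix A]{HM}. It obtains a
uniform law of large numbers from the Sobolev and Burkholder inequalities and a tightness
criterion, quotes \cite{KF} to identify the minimizer of the limit, and then differentiates a
product-form estimating function term by term.

This paper keeps the classical outline, consistency followed by a Taylor expansion, and
replaces those steps by two observations.
\begin{itemize}
\item Let $r_{\bb}$ be the likelihood ratio, and let $Q$ be the escort distribution, in which
the true conditional density is raised to the power $1+\gam$. The limiting loss $\ell$ satisfies
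\begin{equation}
\ell(\bb)-\ell(\bb_0)=\log\|r_{\bb}\|_{L^{1+\gam}(Q)}-\log\|r_{\bb}\|_{L^{\gam}(Q)} .
\label{eq:intro}
\end{equation}
Jensen's inequality locates the minimum. The two exponents differ by one, so the Hessian at
$\bb_0$ is just the $Q$-covariance matrix of the score.
\item Every summand that occurs is bounded by a function of the predictor alone. A predictable
truncation thus reduces the central limit theorem to the bounded case, and the uniform law of
large numbers becomes a corollary of it. No moment inequality and no third derivative is needed.
\end{itemize}
The ingredients have precedents. Kumar and Mishra \cite[equations (3) and (11)]{KM} express
the $\gam$-divergence on a finite alphabet through escort distributions and identify its metric
with the escort covariance of the score; \eqref{eq:intro} is a regression version of that
representation. Our use of Jensen's inequality is equivalent to the use of H\"older's inequality
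in \cite{FE,KF}. The passage from pointwise to uniform convergence is the classical one found in
Jennrich \cite{Jennrich}. All three steps are proved below.

One part of the statement has to be changed. The matrix $\Delta_\gam$ printed in
\cite[equation (13)]{HM} is in general not the limiting covariance of the estimating function,
so the theorem is false as printed. We prove all of its assertions, under its own assumptions,
with the correct $\Delta_\gam$, and we compute the discrepancy exactly.

Section \ref{sec:model} recalls the model and the estimator. Section \ref{sec:theory} states
the assumptions and the theorem and compares the two covariance formulas. Section
\ref{sec:discussion} contains closing remarks, and the theorem is proved in Appendix
\ref{sec:proof}.

\section{Relative error estimation via $\gam$-likelihood}\label{sec:model}

We observe $(\bx_i,y_i)\in\R^p\times(0,\infty)$, $i=1,\dots,n$, from the multiplicative model
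\[
y_i=\exp(\bx_i^T\bb_0)\,\ve_i .
\]
The true value $\bb_0$ lies in a bounded open convex set $\mcb\subset\R^p$, and the $\ve_i$ are
i.i.d.\ with a known density $h$. Put
\[
f_{\bb}(y|\bx):=e^{-\bx^T\bb}\,h\big(ye^{-\bx^T\bb}\big),\qquad f_0:=f_{\bb_0}.
\]
Dependence among the predictors, and on past responses, is allowed. As in
\cite[Section 3]{HM}, the model requires that $y_i$ have the conditional density
$f_0(\cdot|\bx_i)$ given
\[
\mcf_{i-1}:=\sigma(\bx_1,\dots,\bx_i,\,y_1,\dots,y_{i-1}).
\]

Fix $\gam>0$. The estimator $\bhg$ is any measurable minimizer over $\overline{\mcb}$ of the
negative $\gam$-likelihood
\begin{equation}
\ell_n(\bb):=-\frac1\gam\log\Big\{\frac1n\sum_{i=1}^n f_{\bb}(y_i|\bx_i)^\gam\Big\}
+\frac1{1+\gam}\log\Big\{\frac1n\sum_{i=1}^n b_{\bb}(\bx_i)\Big\},
\label{eq:loss}
\end{equation}
where
\[
b_{\bb}(\bx):=\int_0^\infty f_{\bb}(y|\bx)^{1+\gam}dy
=e^{-\gam\bx^T\bb}\int_0^\infty h(\ve)^{1+\gam}d\ve .
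\]

\section{Theoretical properties}\label{sec:theory}

\subsection{Technical assumptions}

The following conditions are those of \cite{HM}. We write $\cip$ and $\cil$ for convergence in
probability and in law, and $K$ for a finite constant that may change from line to line.

\begin{assumption}[Predictors]\label{A1}
There are a probability measure $\pi$ on $\R^p$ and constants $\delta,\delta'>0$ such that
$n^{-1}\sum_{i=1}^n|\bx_i|^3\exp(\delta'|\bx_i|^{1+\delta})=O_p(1)$ and
\[
\frac1n\sum_{i=1}^n\eta(\bx_i)\cip\int\eta\,d\pi\in\R
\]
whenever $\eta$ is measurable and $|\eta(\bx)|\le K(1+|\bx|^3)\exp(\delta'|\bx|^{1+\delta})$.
\end{assumption}

\begin{assumption}[Noise]\label{A2}
On $(0,\infty)$ the density $h(\ve)$ is proportional to $\ve^{-1}e^{-\rho(\ve)}$, where
$\rho(\ve)=g(|1-\ve^{-1}|,|1-\ve|)$ for a symmetric function $g\ge0$ of class $C^3$ on
$(0,\infty)^2$. For some $\kappa_0,\kappa_\infty>0$, $c>1$ and $c_0,c_\infty\ge0$, and for all
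$\ve>0$,
\[
c^{-1}\le\frac{\rho(\ve)}{\ve^{-\kappa_0}\vee\ve^{\kappa_\infty}}\le c,\qquad
\max_{k=1,2,3}|\rho^{(k)}(\ve)|\le K(\ve^{-c_0}\vee\ve^{c_\infty}).
\]
\end{assumption}

\begin{assumption}[Identifiability]\label{A3}
The only $\bb\in\mcb$ for which $\rho(e^{-\bx^T\bb}y)=\rho(e^{-\bx^T\bb_0}y)$ holds
$\pi(d\bx)dy$-a.e.\ is $\bb_0$.
\end{assumption}

Adding a constant to $g$ does not change $h$, so the LPRE is covered by $g(a,b)=ab+1$.
We record two consequences of the assumptions.
\begin{itemize}
\item For each $\al>0$, uniformly over $\bb$ in any bounded set,
\begin{equation}
\max_{k=0,1,2}\big|\p_{\bb}^k\{f_{\bb}(y|\bx)^\al\}\big|\le Ke^{K|\bx|}(1\wedge y^{-2}).
\label{eq:env}
\end{equation}
Indeed, $f_{\bb}^\al=e^{-\al t}\phi(\log y-t)$ with $t=\bx^T\bb$ and $\phi(z)=h(e^z)^\al$.
By Assumption \ref{A2}, $|\phi|$, $|\phi'|$ and $|\phi''|$ are at most
$K\exp\{K|z|-\al c^{-1}e^{(\kappa_0\wedge\kappa_\infty)|z|}\}$, hence at most a multiple of
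$e^{-2|z|}$. At $z=\log y-t$ we have $e^{-2|z|}\le e^{2|t|}(1\wedge y^{-2})$.
\item The limiting design is nondegenerate:
\begin{equation}
\bv^T\bx=0\quad\text{$\pi$-a.e.}\quad\Longrightarrow\quad\bv=\bm0 .
\label{eq:nondeg}
\end{equation}
To see this, apply Assumption \ref{A3} to $\bb_0+t\bv$ with a small $t>0$.
\end{itemize}

\subsection{Asymptotic distribution}

Let $u(\ve):=1+\ve h'(\ve)/h(\ve)=-\ve\rho'(\ve)$. For $\al>0$ define
\begin{gather*}
C(\al):=\int_0^\infty h^{1+\al}d\ve,\qquad
D(\al):=\int_0^\infty u\,h^{1+\al}d\ve,\qquad
C_2(\al):=\int_0^\infty u^2h^{1+2\al}d\ve,\\
\Pi_k(\al):=\int\bx^{\otimes k}e^{-\al\bx^T\bb_0}\pi(d\bx),\qquad k=0,1,2,
\end{gather*}
where $\bx^{\otimes k}$ stands for $1$, $\bx$ and $\bx\bx^T$, respectively. The first three
integrals are finite because, at both ends of $(0,\infty)$, $u$ grows at most like a power and
$h$ decays faster than every power. The last is finite by Assumption \ref{A1}. Our $D(\al)$ is
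$C(\al,h)+C_1(\al,h)$ in the notation of \cite{HM}. With the convention that an omitted argument
is $\gam$, set
\begin{align}
J_\gam&:=C\,C_2(\gam/2)\,\Pi_0\Pi_2-D^2\,\Pi_1^{\otimes2},\label{eq:J}\\
\Delta_\gam&:=C^2\{C_2-D^2\}\,\Pi_0^2\,\Pi_2(2\gam)
+D^2\{C(2\gam)-C^2\}\,\Pi_0(2\gam)\,\Pi_1^{\otimes2}\nonumber\\
&\qquad-CD\{D(2\gam)-CD\}\,\Pi_0\big\{\Pi_1(2\gam)\Pi_1^T+\Pi_1\Pi_1(2\gam)^T\big\}.
\label{eq:Delta}
\end{align}

\begin{theorem}\label{thm}
Let Assumptions \ref{A1}--\ref{A3} hold. Then $J_\gam$ is positive definite and
\begin{equation}
\sqrt n\,(\bhg-\bb_0)\cil N_p\big(\bm0,\,J_\gam^{-1}\Delta_\gam J_\gam^{-1}\big).
\label{eq:an}
\end{equation}
Moreover, for every $\al>0$,
\begin{equation}
\hat\Pi_{k,n}(\al):=\frac1n\sum_{i=1}^n\bx_i^{\otimes k}\exp(-\al\bx_i^T\bhg)\cip\Pi_k(\al),
\qquad k=0,1,2,
\label{eq:plug}
\end{equation}
and substituting these estimates in \eqref{eq:J} and \eqref{eq:Delta} gives a consistent
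estimator of $J_\gam^{-1}\Delta_\gam J_\gam^{-1}$.
\end{theorem}

Appendix \ref{sec:proof} contains the proof.

\subsection{Comparison with the original covariance formula}

The matrix $J_\gam$ is the same as in \cite{HM}. In place of \eqref{eq:Delta}, that paper has
\[
\Delta_\gam^{\rm HM}=C^2C_2\,\Pi_0^2\,\Pi_2(2\gam)+D^2C(2\gam)\,\Pi_0(2\gam)\,\Pi_1^{\otimes2}
-2CD\,D(2\gam)\,\Pi_0\,\Pi_1(2\gam)\Pi_1^T,
\]
which need not be symmetric. Subtracting \eqref{eq:Delta} from its symmetric part gives
\begin{equation}
\tfrac12\big\{\Delta_\gam^{\rm HM}+(\Delta_\gam^{\rm HM})^T\big\}-\Delta_\gam
=C^2D^2\int(\Pi_0\bx-\Pi_1)^{\otimes2}e^{-2\gam\bx^T\bb_0}\pi(d\bx).
\label{eq:gap}
\end{equation}
Integration by parts shows that $D=\gam C/(1+\gam)>0$. Hence the right-hand side is positive
semidefinite, and it vanishes exactly when $\pi$ is a point mass. In that case $p=1$ by
\eqref{eq:nondeg}, and the two formulas agree. In every other case the printed limit law is
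incorrect, even after symmetrization.

The difference arises in the computation of the quadratic characteristic in
\cite[Appendix A.2]{HM}, where an average of squared conditional means is replaced by the square
of their average. The observation-wise centering behind \eqref{eq:Delta} is familiar from the
density power divergence \cite{GB,Martin}.

\begin{remark}
The missing term can be seen directly. Take $p=1$, $\beta_0=0$ and $x_i=(-1)^i$, so that
Assumptions \ref{A1} and \ref{A3} hold with $\pi$ uniform on $\{-1,1\}$. For even $n$,
\[
\ell_n'(0)=\frac{\sum_{i=1}^n(-1)^i\,u(\ve_i)h(\ve_i)^\gam}{\sum_{i=1}^n h(\ve_i)^\gam}.
\]
The terms of the numerator are independent, and their variance is $C_2-D^2$. Accordingly, the
asymptotic variance in \eqref{eq:an} is $(C_2-D^2)/C_2(\gam/2)^2$, whereas
$\Delta_\gam^{\rm HM}$ gives $C_2/C_2(\gam/2)^2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

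We derived the asymptotic distribution of the robust relative error estimator from the identity
\eqref{eq:intro} and one bounded martingale array. By \eqref{eq:gap}, confidence intervals for
linear functions of $\bb_0$ that use the original formula are asymptotically conservative. The
corrected formula involves the same constants and the same empirical averages, so it costs
nothing more to compute.

The proof uses less than is assumed. It does not need the symmetry of $g$, the upper bound on
$\rho$, the third derivative of $\rho$, or the convexity of $\mcb$. It also takes no expectation
of an unbounded function of the observed predictors. This is relevant because Assumption
\ref{A1} is a condition in probability and does not imply that the $\bx_i$ have moments.

\appendix

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Let $P(d\bx,dy):=\pi(d\bx)f_0(y|\bx)dy$, and write $\mu\zeta$ for the integral of a function
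$\zeta(\bx,y)$ with respect to a measure $\mu$. Put
\[
\bar\zeta(\bx):=\int_0^\infty\zeta(\bx,y)f_0(y|\bx)dy,\qquad
P_n\zeta:=\frac1n\sum_{i=1}^n\zeta(\bx_i,y_i),\qquad
G_n\zeta:=\sqrt n\,P_n(\zeta-\bar\zeta).
\]
Call a measurable vector-valued $\zeta$ \emph{tame} if $|\zeta(\bx,y)|\le Ke^{K|\bx|}$ for some
$K$. Call a family $(\zeta_{\bb})_{\bb\in\overline{\mcb}}$ tame if it is continuous in $\bb$ and
one $K$ serves for all $\bb$. Tameness is preserved by sums, products and
$\zeta\mapsto\bar\zeta$, and Assumption \ref{A1} applies to every tame function of $\bx$ alone.
The bound \eqref{eq:env} justifies each differentiation under an integral sign below.

We use the martingale central limit theorem in the following form
\cite[Corollary 3.1]{HH}. Suppose that, for each $n$, $(\xi_{ni})_{i\le n}$ are real martingale
differences with respect to $(\mcf_i)$, that $|\xi_{ni}|\le a_n$ for constants $a_n\to0$, and
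that $\sum_iE(\xi_{ni}^2|\mcf_{i-1})\cip\sigma^2$ for a constant $\sigma^2\ge0$. Then
$\sum_i\xi_{ni}\cil N(0,\sigma^2)$.

\begin{lemma}\label{lem}
{\rm(a)} If $\zeta$ is tame, then $G_n\zeta\cil N\big(\bm0,P(\zeta-\bar\zeta)^{\otimes2}\big)$
and $P_n\zeta\cip P\zeta$.

{\rm(b)} If $(\zeta_{\bb})$ is tame, then $P\zeta_{\bb}$ is continuous in $\bb$ and
$\sup_{\bb\in\overline{\mcb}}|P_n\zeta_{\bb}-P\zeta_{\bb}|\cip0$.
\end{lemma}

\begin{proof}
(a) By the Cram\'er--Wold device we may take $\zeta$ real, with
$|\zeta|\le F(\bx):=Ke^{K|\bx|}$. Since $\bx_i$ is $\mcf_{i-1}$-measurable, the variables
\[
\xi_{ni}:=n^{-1/2}\{\zeta(\bx_i,y_i)-\bar\zeta(\bx_i)\}\,1\{F(\bx_i)\le n^{1/3}\}
\]
are martingale differences bounded by $2n^{-1/6}$. On the event $\{P_nF^4\le n^{1/3}\}$, whose
probability tends to one by Assumption \ref{A1}, all the indicators equal one. There
$\sum_i\xi_{ni}=G_n\zeta$, and the sum of the conditional variances is
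$P_n\overline{(\zeta-\bar\zeta)^2}$, which tends in probability to $P(\zeta-\bar\zeta)^2$ by
Assumption \ref{A1}. This proves the first claim. The second follows from
$P_n\zeta=P_n\bar\zeta+n^{-1/2}G_n\zeta$.

(b) The modulus $\omega_t:=\sup_{|\bb-\bb'|<t}|\zeta_{\bb}-\zeta_{\bb'}|$ is tame. As
$t\downarrow0$ it tends to zero pointwise, since $\overline{\mcb}$ is compact, so $P\omega_t\to0$
by dominated convergence. This gives the continuity. If finitely many open balls of radius $t$
with centers $\bb_j\in\overline{\mcb}$ cover $\overline{\mcb}$, then by (a)
\[
\sup_{\bb}|P_n\zeta_{\bb}-P\zeta_{\bb}|
\le\max_j|P_n\zeta_{\bb_j}-P\zeta_{\bb_j}|+P_n\omega_t+P\omega_t\cip2P\omega_t .
\]
Now let $t\downarrow0$.
\end{proof}

\subsection{Consistency}

By \eqref{eq:env}, the families $f_{\bb}^\gam$ and $b_{\bb}$ are tame, and so are their first two
derivatives. The functions $Pf_{\bb}^\gam$ and $Pb_{\bb}$ are positive and continuous on the
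compact set $\overline{\mcb}$. Lemma \ref{lem}(b) therefore gives
\begin{equation}
\max_{k=0,1,2}\,\sup_{\bb\in\overline{\mcb}}\big|\p_{\bb}^k(\ell_n-\ell)(\bb)\big|\cip0,\qquad
\ell(\bb):=-\frac{\log Pf_{\bb}^\gam}{\gam}+\frac{\log Pb_{\bb}}{1+\gam}.
\label{eq:C2}
\end{equation}

Put $w:=f_0^\gam$, $H:=Pw=C\Pi_0$ and $r_{\bb}:=f_{\bb}/f_0$, and define the probability measure
$Q$ by $dQ:=H^{-1}w\,dP$. Then $Pf_{\bb}^\gam=H\,Qr_{\bb}^\gam$ and
$Pb_{\bb}=H\,Qr_{\bb}^{1+\gam}$, which yields \eqref{eq:intro}:
\begin{equation}
\ell(\bb)-\ell(\bb_0)=\Lambda_{1+\gam}(\bb)-\Lambda_\gam(\bb),\qquad
\Lambda_\al(\bb):=\frac1\al\log Qr_{\bb}^\al .
\label{eq:key}
\end{equation}
By Jensen's inequality for $t\mapsto t^{(1+\gam)/\gam}$, the difference is positive unless
$r_{\bb}$ is $Q$-a.s.\ constant. That constant must be one, since $f_{\bb}$ and $f_0$ are
densities. In this case $e^{\bx^T\bb}\ve_1$ and $e^{\bx^T\bb_0}\ve_1$ have the same law, hence
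the same median, for $\pi$-a.e.\ $\bx$, and \eqref{eq:nondeg} gives $\bb=\bb_0$.

Thus $\bb_0$ is the only minimizer of the continuous function $\ell$ on $\overline{\mcb}$. Since
$\ell(\bhg)-\ell(\bb_0)\le2\sup|\ell_n-\ell|\cip0$, we conclude that $\bhg\cip\bb_0$.

\subsection{Asymptotic normality}

Write $\ve:=ye^{-\bx^T\bb_0}$, and let $\bs$ and $\dot{\bs}$ be the gradient and the Hessian of
$\log f_{\bb}$ at $\bb_0$. Then
\[
w=e^{-\gam\bx^T\bb_0}h(\ve)^\gam,\qquad \bs=-u(\ve)\bx .
\]
Under $P$ the variables $\bx$ and $\ve$ are independent. As $w$ factorizes, they remain
independent under $Q$, with laws $\Pi_0^{-1}e^{-\gam\bx^T\bb_0}\pi(d\bx)$ and
$C^{-1}h(\ve)^{1+\gam}d\ve$.

\medskip\noindent\emph{The Hessian.}
At $\bb_0$ the function $r_{\bb}^\al$ has value $1$, gradient $\al\bs$ and Hessian
$\al\dot{\bs}+\al^2\bs^{\otimes2}$. Hence
$\p_{\bb}^2\Lambda_\al(\bb_0)=Q\dot{\bs}+\al\var_Q(\bs)$ for $\al\in\{\gam,1+\gam\}$, and
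\eqref{eq:key} gives
\begin{equation}
\p_{\bb}^2\ell(\bb_0)=\var_Q(\bs)
=\frac{C_2(\gam/2)\,\Pi_2}{H}-\Big(\frac{D\,\Pi_1}{H}\Big)^{\otimes2}=H^{-2}J_\gam .
\label{eq:hess}
\end{equation}
The continuous function $u(\ve)=-\ve\rho'(\ve)$ takes both signs, because $\rho\to\infty$ at
both ends of $(0,\infty)$. Conditioning on $\bx$ and using \eqref{eq:nondeg}, we obtain
\[
\var_Q(\bv^T\bs)\ge\var_Q\{u(\ve)\}\;Q\{(\bv^T\bx)^2\}>0\qquad(\bv\ne\bm0).
\]
So $J_\gam$ is positive definite.

\medskip\noindent\emph{The gradient.}
The functions $w$ and $w\bs=\gam^{-1}\p_{\bb}f_{\bb}^\gam|_{\bb=\bb_0}$ are tame.
Differentiating \eqref{eq:loss} gives
\[
\p_{\bb}\ell_n(\bb_0)=\bm m_n-\frac{P_n(w\bs)}{P_nw},\qquad
\bm m_n:=\frac{P_n\overline{w\bs}}{P_n\bar w}\cip Q\bs=-\frac{D\,\Pi_1}{H}.
\]
Since $\bm m_nP_n\bar w-P_n\overline{w\bs}=\bm0$, Lemma \ref{lem}(a) shows that
\begin{equation}
\sqrt n\,\p_{\bb}\ell_n(\bb_0)=\frac{\bm m_n\,G_nw-G_n(w\bs)}{P_nw}=H^{-2}G_n\bm\psi+o_p(1),
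\label{eq:grad}
\end{equation}
where, with $W:=h(\ve)^\gam$ and $U:=u(\ve)W$,
\[
\bm\psi:=Hw\,(Q\bs-\bs)=e^{-\gam\bx^T\bb_0}\big(C\Pi_0\,\bx\,U-D\,\Pi_1W\big).
\]
Under $P$ the pair $(U,W)$ is independent of $\bx$, has mean $(D,C)$, and satisfies
\[
\var(U)=C_2-D^2,\qquad \var(W)=C(2\gam)-C^2,\qquad \operatorname{cov}(U,W)=D(2\gam)-CD .
\]
Therefore $P(\bm\psi-\bar{\bm\psi})^{\otimes2}$ is the matrix \eqref{eq:Delta}, and
$G_n\bm\psi\cil N_p(\bm0,\Delta_\gam)$ by Lemma \ref{lem}(a).

\medskip\noindent\emph{Conclusion.}
With probability tending to one, $\bhg$ lies in an open ball around $\bb_0$ contained in $\mcb$,
and then
\[
\bm0=\p_{\bb}\ell_n(\bhg)=\p_{\bb}\ell_n(\bb_0)
+\Big\{\int_0^1\p_{\bb}^2\ell_n\big(\bb_0+t(\bhg-\bb_0)\big)dt\Big\}(\bhg-\bb_0).
\]
By \eqref{eq:C2}, consistency and \eqref{eq:hess}, the matrix in braces tends in probability to
$H^{-2}J_\gam$. Together with \eqref{eq:grad}, this gives
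\[
\sqrt n\,(\bhg-\bb_0)=-J_\gam^{-1}G_n\bm\psi+o_p(1),
\]
and \eqref{eq:an} follows.

\subsection{Consistent estimation of the asymptotic covariance matrix}

The family $\bx^{\otimes k}e^{-\al\bx^T\bb}$ is tame, so Lemma \ref{lem}(b) and
$\bhg\cip\bb_0$ give \eqref{eq:plug}. The entries of $J_\gam$ and $\Delta_\gam$ are polynomials
in those of $\Pi_k(\gam)$ and $\Pi_k(2\gam)$, and $J_\gam$ is invertible. The continuous mapping
theorem completes the proof. \qed

\end{document}
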